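# A RANK PROOF FOR THE PARALLEL METHOD OF CONJUGATE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Several minimization methods construct conjugate directions without derivatives, by searching along parallel lines. Among them are those of Smith [1], Powell [2], Chazan and Miranker [3], and Sloboda [4]. Their model problem is the function

$$f(x) = (Ax,x) - 2(b,x) + c, \qquad x \in E_n, \tag{1}$$

where $A$ is a real symmetric positive definite $n$ by $n$ matrix. Its minimizer is $x^* = A^{-1}b$, and

$$f(x) = f(x^*) + (A(x-x^*),\, x-x^*). \tag{2}$$

Vectors $v,w$ are called conjugate if $(Av,w)=0$.

Sloboda's method starts from $n+1$ affinely independent points and performs $n$ stages of exact linear minimizations. The main result of [4], stated there as Theorems 2 and 3, is that the directions are mutually conjugate and the last point is $x^*$.

The proof in [4] has four parts:

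- a theorem on minima along parallel lines;
- an induction which carries the conjugacy relations from stage to stage;
- the linear independence of the directions, which is quoted from a second paper [5];
- an expansion of $f$ in the conjugate basis.

The shortest earlier route known to me is the geometric one used for Smith's method and for Hestenes' closely related method of parallel displacements [6, 7]. It shows by induction that the points of stage $i$ minimize $f$ on parallel $i$-dimensional planes. Each step needs the parallel subspace theorem to obtain a conjugate direction, a check that this direction is not zero, and the expanding subspace theorem to pass to dimension $i+1$.

The present paper replaces all these parts by one count of dimensions. With the origin at $x^*$, the first $i$ stages form a linear map. This map annihilates $i$ independent vectors and fixes every vector conjugate to the first $i$ directions. These two facts determine its range, and the range gives conjugacy, independence and termination together. Neither subspace theorem is used, no conjugacy relation is carried through an induction, and no step length is computed. The main result is Theorem 1 below. Theorems 4 and 5 of [4], which depend there on [5], are recovered in Theorem 3.

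The tools are classical. Measuring the error by (2) goes back at least to Hestenes and Stiefel [8], who also treat the connection with elimination that lies behind Theorem 3. The second formula in (4) below is the projector form of the modified Gram–Schmidt process [9, Lecture 8], although no property of that process is assumed. Bounding the fixed space of a product by intersecting hyperplanes is familiar from products of reflections [10]. My contribution is only the use of this count to prove the whole theorem, which I have not seen elsewhere. I know [5] through its summary and through [4]; my account of the works other than [4] and [5] is from memory. No proof below depends on any of them.

## MATHEMATICAL DESCRIPTION OF THE ALGORITHM

**Definition.** Let the points $x_0^{(0)}, \ldots, x_0^{(n)} \in E_n$ be affinely independent, that is, let the vectors

$$u_k = x_0^{(k)} - x_0^{(k-1)}, \qquad k = 1, \ldots, n,$$

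be linearly independent. For $i = 1, \ldots, n$, stage $i$ of the algorithm is

$$v_i = x_{i-1}^{(i)} - x_{i-1}^{(i-1)}, \qquad x_i^{(k)} = x_{i-1}^{(k)} + \alpha_{i-1}^{(k)} v_i, \quad k = i, \ldots, n, \tag{3}$$

where $\alpha_{i-1}^{(k)}$ minimizes $f(x_{i-1}^{(k)} + \alpha v_i)$ over all real $\alpha$.

**Remark.** In [4] the starting points are called linearly independent points, and $v_i$ is written $v_{i-1}^{(i)}$. We do not assume $v_i \ne 0$. A stage with $v_i=0$ would leave the points where they are.

**Theorem 1.** *Let $A$ be symmetric positive definite and let the starting points be affinely independent. Then the directions $v_1, \ldots, v_n$ of the algorithm (3) form a basis of mutually conjugate vectors, and $x_n^{(n)}$ is the minimizer of (1).*

**Proof.** Place the origin at $x^*$, and take lengths and orthogonality with respect to the inner product $(Ax,y)$. By (2), $f$ is then the squared length plus a constant. The shortest vector of the form $x + \alpha v_i$ is $P_i x$, where $P_i$ is the orthogonal projection onto $v_i^\perp$. Put $T_0 = I$ and $T_i = P_i \cdots P_1$. Then (3) says

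$$x_i^{(k)} = T_i\, x_0^{(k)}, \qquad v_i = T_{i-1} u_i. \tag{4}$$

The map $T_i$ annihilates the independent vectors $u_1, \ldots, u_i$, because $T_i u_j = P_i \cdots P_j v_j = 0$ for $j \le i$. It fixes every vector of $W_i = \{v_1, \ldots, v_i\}^\perp$, because each of its factors does. Hence $W_i \subseteq \operatorname{range} T_i$ and

$$n - i \;\le\; \dim W_i \;\le\; \operatorname{rank} T_i \;\le\; n - i.$$

Therefore

$$\operatorname{range} T_i = W_i, \qquad \dim W_i = n-i. \tag{5}$$

For $i<n$ this gives $v_{i+1} = T_i u_{i+1} \in W_i$, which is conjugacy. For $i = n$ it gives $\operatorname{range} T_n = W_n = \{0\}$. So $v_1, \ldots, v_n$ span $E_n$, and $x_n^{(n)} = T_n x_0^{(n)}$ is the origin $x^*$. ∎

This completes the proof of the main result. The next two theorems serve only to recover the further statements of [4]. The first is the invariant of the classical induction, which appears here as a consequence.

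**Theorem 2.** *Under the assumptions of Theorem 1, let $1 \le i \le k \le n$ and let $U_i$ be the span of $u_1, \ldots, u_i$. Then $v_1,\ldots,v_i$ span $U_i$, and $x_i^{(k)}$ is the only point $x$ such that*

$$x \in x_0^{(k)} + U_i, \qquad (Ax - b, u) = 0 \quad \text{for all } u \in U_i. \tag{6}$$

**Proof.** Keep the conventions of the preceding proof, and let $V_i$ be the span of $v_1, \ldots, v_i$. Each $P_j$ moves a point by a multiple of $v_j$, so $x - T_i x \in V_i$ for every $x$. Taking $x = u_1, \ldots, u_i$ gives $U_i \subseteq V_i$. Since $\dim U_i=i$, the two spaces are equal.

By (4) and (5), the point $x_i^{(k)}$ now lies both in $x_0^{(k)} + U_i$ and in $W_i = U_i^\perp$. These two sets have exactly one point in common. In the original coordinates, membership in the second set is the second condition in (6), since $A(x - x^*) = Ax - b$. ∎

Let $e_k$ be the $k$-th unit vector, $a_i$ the $i$-th row of $A=(a_{jk})$, and $b_i$ the $i$-th component of $b$.

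**Theorem 3.** *Let $A$ be symmetric positive definite, let $x_0^{(0)} = 0$, and let $x_0^{(k)} = e_k$ for $k = 1, \ldots, n$. Then $(a_i, v_i) \ne 0$ and*

$$\alpha_{i-1}^{(k)} = \frac{b_i - (a_i, x_{i-1}^{(k)})}{(a_i, v_i)}, \qquad 1 \le i \le k \le n. \tag{7}$$

*If moreover $A$ is a $q$-diagonal band matrix, that is, $a_{jk} = 0$ for $|j-k| > (q-1)/2$, then*

$$x_i^{(k)} = x_i^{(i)} + e_k \qquad \text{for } i + (q-1)/2 < k \le n. \tag{8}$$

**Proof.** Here $U_i$ is spanned by $e_1, \ldots, e_i$. By Theorem 2, $x_i^{(k)}$ is the only point of $e_k + U_i$ which satisfies the first $i$ equations of $Ax = b$.

The non-zero vector $v_i \in U_i$ is a difference of two solutions of the first $i-1$ equations, so $(a_j,v_i)=0$ for $j<i$. Thus

$$0 < (Av_i, v_i) = (a_i, v_i)(e_i, v_i),$$

and $(a_i,v_i)\neq 0$. Substituting (3) into $(a_i, x_i^{(k)}) = b_i$ gives (7).

If $A$ is $q$-diagonal and $k > i + (q-1)/2$, the $k$-th unknown does not occur in the first $i$ equations. Hence $x_i^{(i)} + e_k$ satisfies them. This point lies in $e_k + U_i$, because $x_i^{(i)} \in e_i+U_i=U_i$. Uniqueness gives (8). ∎

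## LINEAR MINIMIZATION

In the original coordinates, minimization of (1) in a direction $v \ne 0$ is the map

$$x \;\longmapsto\; x + \frac{(b - Ax, v)}{(Av, v)}\, v .$$

It is affine, it fixes $x^*$, and it sends each line parallel to $v$ to a single point. These three properties explain termination without any mention of conjugacy. Imagine every stage applied to all $n+1$ points. Stage $i$ merges the points numbered $i-1$ and $i$, so the composition of all the stages sends the whole starting simplex to one point. An affine map which does this is constant. Since it fixes $x^*$, its value is $x^*$.

The point $x^*$ and the maps $P_i$ occur only in the proof. The algorithm itself uses nothing but values of $f$.

## NUMERICAL EXAMPLE

Take the two-dimensional analogue of the example in [4]:

$$A = \begin{pmatrix} 2 & 1 \\ 1 & 2 \end{pmatrix}, \qquad b = (5,7)^T, \qquad x^* = (1,3)^T,$$

with starting points $0, e_1, e_2$. The first stage has $v_1 = (1,0)^T$ and gives $x_1^{(1)} = (5/2, 0)^T$ and $x_1^{(2)} = (2,1)^T$. The second has $v_2 = (-1/2, 1)^T$ and gives $x_2^{(2)} = x_1^{(2)} + 2v_2 = x^*$. The projections, acting on $x - x^*$, are

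$$P_1 = \begin{pmatrix} 0 & -1/2 \\ 0 & 1 \end{pmatrix}, \qquad P_2 = \begin{pmatrix} 1 & 1/2 \\ 0 & 0 \end{pmatrix}.$$

In agreement with (5), the range of $P_1$ is spanned by $v_2$, and $P_2 P_1 = 0$.

## APPLICATIONS

The argument also covers two related cases mentioned in [4]. In both, the starting points are affinely independent.

a) Let $\varphi$ be strictly increasing and let $f$ be the function (1). Then $\varphi \circ f$ and $f$ have the same minimizers on every line and on $E_n$. So Theorems 1–3 hold for the minimization of $\varphi \circ f$.

b) Let $A$ be any regular matrix. Define the step lengths in (3) by (7), and assume that no denominator vanishes. This is the projection method of [5]. With the origin at $A^{-1}b$, stage $i$ is the linear map

$$P_i x = x - \frac{(a_i,x)}{(a_i,v_i)}\,v_i ,$$

and $P_i v_i = 0$. As before, (4) holds and $T_n$ annihilates $u_1, \ldots, u_n$. Hence $T_n = 0$, and $x_n^{(n)}$ solves $Ax = b$.

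## References

[1] *C. S. Smith:* The automatic computation of maximum likelihood estimates, N.C.B. Scientific Dept. Report S.C. 846/MR/40, 1962.

[2] *M. J. D. Powell:* An efficient method for finding the minimum of a function of several variables without calculating derivatives, Comput. J., *7* (1964), 155–162.

[3] *D. Chazan, W. L. Miranker:* A nongradient and parallel algorithm for unconstrained minimization, SIAM J. Control, *8* (1970), 207–217.

[4] *F. Sloboda:* Parallel method of conjugate directions for minimization, Aplikace matematiky, *20* (1975), 436–446.

[5] *F. Sloboda:* A parallel projection method for linear algebraic systems, Aplikace matematiky, *23* (1978), 185–198.

[6] *R. Fletcher:* Practical Methods of Optimization, 2nd ed., Wiley, Chichester, 1987.

[7] *M. R. Hestenes:* Conjugate Direction Methods in Optimization, Springer, New York, 1980.

[8] *M. R. Hestenes, E. Stiefel:* Methods of conjugate gradients for solving linear systems, J. Res. Nat. Bur. Standards, *49* (1952), 409–436.

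[9] *L. N. Trefethen, D. Bau:* Numerical Linear Algebra, SIAM, Philadelphia, 1997.

[10] *P. Scherk:* On the decomposition of orthogonalities into symmetries, Proc. Amer. Math. Soc., *1* (1950), 481–491.

## Summary

For a positive definite quadratic function of $n$ variables, affinely independent starting points and exact linear minimizations, Sloboda's parallel method produces a basis of conjugate directions and reaches the minimizer in $n$ stages. The paper proves this by one count of dimensions for a product of projections. For the starting points $0,e_1,\ldots,e_n$, the explicit step lengths and the reduced algorithm for band matrices follow.
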